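# On the Value of Memory for Bernoulli Bandits with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the discounted bandit problem with $M\ge2$ Bernoulli arms whose parameters have independent uniform priors. Bhulai and Koole showed that little is lost if learning about an arm stops after $N$ observations. For fixed $M$ and a fixed discount factor $\lambda$, this gives an $\varepsilon$-optimal policy with $O(\log^{2M}(1/\varepsilon))$ states.

We determine how far this number can be reduced. Among all finite-memory controllers, randomized ones included, the least number of states has exact order $\log^{M+2}(1/\varepsilon)$ as $\varepsilon\to0$. With a free clock the exponent is $M+1$. Above an explicit level of accuracy our bounds are uniform in $M$ and $\lambda$, and they agree up to a factor $C^M(1-\lambda)^{-1/2}$ with $C$ an absolute constant.

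**Keywords:** Bandit problem, Bayesian adaptive control, finite memory, Gittins index, lower bound.

## 1 Introduction

In the Bayesian bandit problem of Bellman [1], a decision maker repeatedly selects one of $M$ projects with unknown success probabilities. The numbers of successes and failures of the projects form a sufficient statistic. These $2M$ counters are unbounded, so a finite device must discard part of what it has observed.

Bhulai and Koole [3] propose to freeze the counters of a project once it has been selected $N$ times. This leaves $\binom{N+2}{2}^M$ states. For uniform priors, their Theorem 3.5 bounds the loss in discounted reward by

$$\big(2^{1/3}+4^{-1/3}\big)\,\frac{\lambda^N}{1-\lambda}\Big(\frac{M}{N+3}\Big)^{1/3}.\tag{1}$$

Freezing is only one way to forget. A controller could also round its counters, keep only their differences, or update them at random. We ask how many states are needed for the same accuracy when all such methods are allowed.

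Inference with finite memory is surveyed by Berg, Ordentlich and Shayevitz [2]. Cover and Hellman [6] solve the finite-memory two-armed bandit with two hypotheses under the long-run average criterion. For that criterion, Cover [5] shows that a bounded memory suffices if a clock is available. Börgers and Morales [4] find optimal automata of a small given size in a discounted example. Liau, Price, Song and Yang [10] obtain logarithmic regret with a constant number of memory words, and Liu and Halpern [11] study probabilistic automata for bandits. Kutay, Eryilmaz and Shroff [9] consider memory limits in general partially observed problems. The index theorem of Gittins [7] simplifies the computation of an optimal policy, but that policy still reads the counters of all projects. We know of no earlier result that determines the memory needed to approach the optimal discounted reward.

For uniform priors and fixed $M\ge2$ and $\lambda$, we show that a loss of at most $\lambda^N$ requires of order $N^{M+2}$ states, and that this many suffice. The order $N^{2M}$ of [3] is therefore best possible for two projects, and too large by a factor of order $N^{M-2}$ for more. The upper bound uses the fact that an optimal policy visits few states. The main work is the lower bound, for which we construct many states of which no two can be merged in memory.

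## 2 Problem formulation

There are $M\ge2$ projects. Project $i$ produces Bernoulli outcomes with parameter $\theta_i$, and the $\theta_i$ are independent and uniform on $[0,1]$. We regard the outcome sequence of each project as drawn in advance. One project is selected at each epoch $t=1,2,\dots$, and a success pays $\lambda^{t-1}$, where $0<\lambda<1$. Put $T=1/(1-\lambda)$.

A project with $x$ successes and $y$ failures is in state $z=(x,y)$. Its posterior distribution $F_z$ is Beta$(x+1,y+1)$. We write

$$k(z)=x+y+2,\qquad \mu(z)=\frac{x+1}{k(z)}.$$

The state of the system is $s=(z_1,\dots,z_M)$, and $s_1$ is the state without observations. Let $R^\pi(s)$ be the expected discounted reward of policy $\pi$, and let $V(s)$ be the optimal reward. The *loss* of $\pi$ is $V(s_1)-R^\pi(s_1)$.

A *controller* has a finite set of memory states and an initial distribution on this set. In memory state $q$ it draws a project from a distribution that depends only on $q$. It then draws its next memory state from a distribution that depends only on $q$, the project and the outcome. For a *clocked* controller, both distributions may also depend on the epoch. Let $K(\varepsilon)$ be the least number of memory states of a controller with loss at most $\varepsilon$. Define $K_{\rm cl}(\varepsilon)$ likewise for clocked controllers. The controller may be designed for the given $M$, $\lambda$ and $\varepsilon$.

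For a stopping time $\tau\ge1$ of the future outcomes of one project, put

$$h_\tau(\theta)=\sum_{t\ge0}\lambda^t\,\mathbb P_\theta(\tau>t).$$

The Gittins index is

$$G(z)=\sup_\tau\frac{\int\theta\, h_\tau\,dF_z}{\int h_\tau\,dF_z}.$$

An *index policy* always selects a project with the largest index. We use the index theorem in the form proved by Weber [14].

**Index theorem.** *Fix any starting state $s$. Let $g_t$ be the smallest index that the project selected at epoch $t$ has had at epochs $1,\dots,t$. Every policy satisfies $R^\pi(s)\le\mathbb E^\pi\sum_t\lambda^{t-1}g_t$, with equality for index policies. For given outcome sequences, an index policy maximizes $g_1+\dots+g_t$ for every $t$. In particular, index policies are optimal.*

## 3 The value of memory

We first show that every deviation from the index rule has a price. Define $\operatorname{gap}(s,a)=\max_iG(z_i)-G(z_a)$, and let $S_t$ and $A_t$ be the state and the selected project at epoch $t$.

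**Lemma 3.1.** *The loss of any policy $\pi$ is at least $T^{-1}\,\mathbb E^\pi\sum_t\lambda^{t-1}\operatorname{gap}(S_t,A_t)$.*

*Proof.* Let $V_a(s)$ be the reward of selecting $a$ and continuing optimally. Compare this policy with an index policy through the identity

$$\sum_t\lambda^{t-1}g_t=T^{-1}\sum_t\lambda^{t-1}(g_1+\dots+g_t).$$

Each partial sum is at least as large for the index policy, and the first is larger by $\operatorname{gap}(s,a)$. Hence $V(s)-V_a(s)\ge\operatorname{gap}(s,a)/T$. By telescoping, the loss of $\pi$ equals $\mathbb E^\pi\sum_t\lambda^{t-1}[V(S_t)-V_{A_t}(S_t)]$. □

The difference $B(z)=G(z)-\mu(z)$ is the learning component of Gittins and Wang [8]. The order $\sqrt T/k$ in the next lemma is familiar from normal rewards [7, 15]. We will also need the representation obtained in the proof.

**Lemma 3.2.** *For every state, $0\le B(z)\le\sqrt T/(2k(z))$ and $G(x,y+1)\le G(x,y)\le G(x+1,y)$.*

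*Proof.* Fix $\tau$ and write $h=h_\tau$. Let $X_t$ be the number of successes in the next $t$ trials. Termwise differentiation gives

$$\theta(1-\theta)h'(\theta)=\sum_t\lambda^t\,\mathbb E_\theta\big[(X_t-t\theta)\mathbb 1_{\{\tau>t\}}\big].$$

Wald's identity for $\tau\wedge t$ gives $\mathbb E_\theta[(X_t-t\theta)^2\mathbb 1_{\{\tau>t\}}]\le\frac14\mathbb E_\theta[\tau\wedge t]$. Moreover, $\sum_t\lambda^t\mathbb E_\theta[\tau\wedge t]=\lambda Th$. By the Cauchy–Schwarz inequality, the function $\varphi=\theta(1-\theta)h'/h$ therefore satisfies $|\varphi|\le\sqrt T/2$.

For continuously differentiable $f$, integration by parts gives the Stein identity of the Beta distribution,

$$k\int(\theta-\mu)f\,dF_z=\int\theta(1-\theta)f'\,dF_z.\tag{2}$$

Let $\mathbb E_z^\tau$ denote expectation under the probability measure proportional to $h\,dF_z$. Taking $f=h$ in (2) yields

$$B(z)=\sup_\tau\frac{\mathbb E_z^\tau\varphi}{k(z)}.\tag{3}$$

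This proves the upper bound, and $\tau=1$ gives the lower bound.

Finally, $G(z)=\sup_\tau\mathbb E^\tau_z\theta$. A success reweights the measure by the increasing function $\theta$, which cannot lower its mean. A failure reweights it by $1-\theta$, which cannot raise its mean. □

Give project $i$ the *priority* $(G(z_i),-i)$, ordered lexicographically. The project $a$ with the highest priority is the *leader*, and the next project $b$ is the *runner-up*. Let $\pi^*$ always select the leader. It is standard in index theory that a project is left only at a record low of its index. Here this makes $M-2$ counters redundant.

**Lemma 3.3.** *A state reachable from $s_1$ under $\pi^*$ is determined by $a$, $b$, $z_a$, $z_b$ and the numbers $x_j$ for $j\ne a,b$.*

*Proof.* Let $j\ne a,b$. We show that $y_j$ is the least $y\ge0$ for which project $j$ in state $(x_j,y)$ has lower priority than the present runner-up. This is clear if $j$ has never been selected.

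Otherwise $j$ lost the lead at its last selection, and by Lemma 3.2 that outcome was a failure. Thus $j$ was the leader in state $(x_j,y_j-1)$. The second-highest priority never increases, since only the leader changes state. Hence project $j$ in state $(x_j,y_j-1)$ outranks the present runner-up. By Lemma 3.2, the same holds for every $y<y_j$. □

Further states can be saved by committing to a leader that is far ahead.

**Theorem 3.4.** *For every integer $N\ge3MT\log(2T)$,*

$$K(\lambda^N)\le\frac1{\sqrt T}\Big(\frac{17N}M\Big)^{M+2},\qquad K_{\rm cl}(\lambda^N)\le\frac1{\sqrt T}\Big(\frac{17N}M\Big)^{M+1}.$$

*Deterministic controllers suffice for both bounds.*

*Proof.* The assumption implies $N\ge\max\{T,M+1\}$ and $T\lambda^N\le1$. Put $L=N\log(1/\lambda)$. List the states that $\pi^*$ can reach in fewer than $2N$ selections and that satisfy

$$\mu(z_a)\le G(z_b)+\sqrt{L/k(z_a)}.\tag{4}$$

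The controller stores the state and follows $\pi^*$ as long as the state is listed. At the first unlisted state it commits to the leader forever, which takes $M$ more memory states.

A commitment after $2N$ selections loses at most $T\lambda^{2N}$. At an earlier commitment (4) fails, and $\pi^*$ would leave $a$ only if the posterior mean of $a$ fell to $G(z_b)$ or below. This mean is a martingale whose $t$-th increment has conditional range $1/(k(z_a)+t)$. The squares of these ranges sum to at most $1/k(z_a)$. By the maximal Hoeffding–Azuma inequality, such a fall has probability at most $e^{-2L}=\lambda^{2N}$. The loss is therefore at most $T\lambda^{2N}\le\lambda^N$.

We count the listed states with Lemma 3.3. There are $M(M-1)$ choices of $a$ and $b$. The $M+1$ numbers $x_a+y_a$, $x_b$, $y_b$ and $x_j$, $j\ne a,b$, have sum at most $2N$. They can be chosen in at most

$$\binom{2N+M+1}{M+1}\le(3eN/M)^{M+1}$$

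ways. Given these numbers, (4), Lemma 3.2 and $G(z_a)\ge G(z_b)$ leave at most $1+\sqrt T/2+\sqrt{3NL}$ values for $x_a$. For $\lambda\ge1/2$ we have $L\le2N/T$, so this is at most $4N/\sqrt T$. For $\lambda<1/2$ there are trivially at most $2N\le4N/\sqrt T$ values.

The total is thus at most $4M^2N(3eN/M)^{M+1}/\sqrt T$, and the first bound follows from $M^3\le4\cdot2^M$. With a clock, $x_a+y_a$ is determined by the epoch and the other numbers. The factor $(3eN/M)^{M+1}$ is then replaced by $(3eN/M)^M$, which gives the second bound. □

We turn to the lower bound. Its outline is the distinguishability argument of automata theory [12]. To apply it, we must compare indices that have no closed form, and we must use only histories that are sufficiently likely.

From now on we write the state of a project as $z=\langle k,u\rangle$, where $k=x+y+2$ and $u=y-x$. These two integers have the same parity. Put

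$$\sigma(z)=u/k=1-2\mu(z),\qquad\Gamma(z)=1-2G(z)=\sigma(z)-2B(z).$$

An index policy selects a project with the *smallest* $\Gamma$. For an integer $\ell\ge\max\{2,\log T\}$, define

$$H=200\lceil\sqrt T\,\rceil,\qquad w=1/H,\qquad n=\ell H^2,\qquad W=wn=\ell H,\qquad\delta=10^{-12}.$$

The integers $n$ and $W$ are even, $W^2/n=\ell$, and $\log n=O(\ell)$. In the proofs below, all constants implied by $O(\cdot)$ are absolute.

A difference $d=\langle r,\xi\rangle$ of two states has norm $\|d\|=|\xi|+w|r|$. By parity, $\|d\|\ge2w$ if $d\ne0$. A state is *central* if $k\ge n$ and $|\sigma|\le10w$. By Lemma 3.2, central states satisfy

$$\sigma-w/200\le\Gamma\le\sigma.\tag{5}$$

The next lemma shows that the learning component has little effect on differences of indices, even between neighbouring states.

**Lemma 3.5.** *There is an absolute constant $\ell_0$ such that the following holds for $\ell\ge\ell_0$. If $z$ is central, $z'$ is any state, and $d=z-z'=\langle r,\xi\rangle$, then*

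$$\Gamma(z)-\Gamma(z')\ge\frac{\xi-\sigma(z)r}{k(z')}-\frac{\delta\|d\|}n.$$

*If $z'$ is also central, the reverse inequality holds with $+\delta$ in place of $-\delta$.*

*Proof.* The first fraction equals $\sigma(z)-\sigma(z')$. Both statements therefore follow if we show, for central $z$ and arbitrary $z'$, that

$$B(z)-B(z')\le O(\ell^{-1/2})\,\|d\|/n.\tag{6}$$

If $\|d\|\ge W/10$, Lemma 3.2 gives $B(z)-B(z')\le H/n\le10\|d\|/(\ell n)$.

Now let $\|d\|<W/10$, so that $|\xi|<W/10$ and $|r|<n/10$. Go from $z$ to $z'$ in two stages. First take $|\xi|$ *single steps*, each adding a success or a failure, to match the second coordinate. Then take at most $(|r|+|\xi|)/2$ *double steps*, each adding or removing one success and one failure. All states on the way have $k\ge0.9n\ge T$ and $|\sigma|\le12w$.

Fix $\tau$ and a state $v$ on the way, and put $m_2=\mathbb E^\tau_v(\theta-\mu)^2$. Equation (2) with $f=(\theta-\mu)h$ gives $km_2\le\frac14+\frac12\sqrt{Tm_2}$. Since $k\ge T$, it follows that $m_2\le1/k$.

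A forward step from $v$ to $v'$ reweights the measure by $\psi=\theta$, $1-\theta$ or $\theta(1-\theta)$. In each case

$$\mathbb E_v^\tau\psi\ge\tfrac14-\mathbb E_v^\tau(\theta-\tfrac12)^2\ge\tfrac14-\tfrac2k-\tfrac{\sigma^2}2\ge\tfrac15.$$

Consequently,

$$\big|\mathbb E^\tau_{v'}\varphi-\mathbb E^\tau_v\varphi\big|=\frac{\big|\mathbb E^\tau_v[(\psi-\psi(\mu))(\varphi-\mathbb E^\tau_v\varphi)]\big|}{\mathbb E^\tau_v\psi}\le5\sqrt T\;\mathbb E^\tau_v|\psi-\psi(\mu)|.$$

For a single step, the last expectation is at most $k^{-1/2}=O(n^{-1/2})$. For a double step, $\psi-\psi(\mu)=\sigma(\theta-\mu)-(\theta-\mu)^2$, so it is at most $|\sigma|k^{-1/2}+1/k=O(wn^{-1/2})$. Note that $\sqrt{T/n}\le\ell^{-1/2}$.

The change in the denominator of (3) contributes $O(\sqrt T/n^2)=O(w/(\ell n))$ per step. Hence the ratio in (3) changes by $O(\ell^{-1/2}/n)$ in a single step and by $O(\ell^{-1/2}w/n)$ in a double step, uniformly in $\tau$. Summing over the steps proves (6). □

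Assume henceforth that $\ell\ge\ell_0$. A sequence of outcomes leading from $z$ to $v$ is an *admissible path* if it never rises above the chord from $z$ to $v$ in the $(k,u)$-plane. The set of these sequences depends only on $v-z$.

**Lemma 3.6.** *Let $z$ be central or equal to $\langle2,0\rangle$. Let $v$ be central and reachable from $z$, with $k(z)+n/2\le k(v)\le10^5n$.*

*(a) A project in state $z$ follows an admissible path to $v$ with probability at least $p=e^{-C_1\ell}$, where $C_1$ is absolute. All these paths are equally likely.*

*(b) If $z$ is central and $0\le\sigma(z)\le\sigma(v)-w/2$, then $\Gamma\le\Gamma(v)$ along every admissible path.*

*Proof.* (a) Under the uniform prior, a given sequence of $m$ outcomes with $x$ successes has probability $1/\big((m+1)\binom mx\big)$. Hence all paths from $z$ to $v$ are equally likely.

Write $v-z=\langle r,\xi\rangle$. Every path has an admissible cyclic shift, obtained by starting where its height above the chord is greatest (see Spitzer [13]). So at least a fraction $1/r$ of the paths is admissible. The standard bounds

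$$\frac{2^me^{-u^2/m}}{m+1}\le\binom m{(m+u)/2}\le2^m$$

now show that the probability is at least

$$k(v)^{-3}\exp\Big(-\frac{\xi^2}r-\frac{u(z)^2}{k(z)-2}\Big),$$

where $0/0=0$. This is $e^{-O(\ell)}$, because $|u(z)|,|u(v)|\le10^6W$ and $r\ge n/2$.

(b) The slope $\beta$ of the chord satisfies

$$\beta-\sigma(v)=\frac{k(z)\,(\sigma(v)-\sigma(z))}{k(v)-k(z)}\ge\frac w{2\cdot10^5}.$$

For $z'$ on the path, write $v-z'=\langle r,\xi\rangle$, so that $\xi\ge\beta r\ge0$. Then $D=\xi-\sigma(v)r$ is at least $wr/(2\cdot10^5)$, and $\|v-z'\|\le D+11wr\le10^7D$. Lemma 3.5 gives $\Gamma(v)-\Gamma(z')\ge(10^{-5}-10^7\delta)D/n=0$. □

In each application below, reachability amounts to $|\xi|\le r$ and follows from $W\le n/200$.

We now define the states that a controller has to tell apart. The sets

$$\mathcal U=\{\langle k,u\rangle:2n\le k<3n,\ 3W\le u<4W\},$$
$$\mathcal V=\{\langle k,u\rangle:13n\le k<14n,\ 0\le u<W\}$$

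each contain $nW/2$ states. On $\mathcal U$ we have $w<\sigma<2w$, and hence $0.99w<\Gamma<2w$. Divide $[0,2w)$ into $100W$ half-open cells of length $\eta=1/(50n)$.

Let $\mathcal F$ consist of the system states with $z_1\in\mathcal V$ and $z_2,\dots,z_M\in\mathcal U$ for which $\Gamma(z_2),\dots,\Gamma(z_M)$ lie in a common cell. On average a cell receives $n/200$ states of $\mathcal U$. By convexity and $H\le400\sqrt T$,

$$|\mathcal F|\ge\frac{nW}2\cdot100W\Big(\frac n{200}\Big)^{M-1}\ge\frac1T\Big(\frac n{200}\Big)^{M+2}.\tag{7}$$

Let $m(s)\le14Mn$ be the number of observations in $s\in\mathcal F$. Call a selection a *mistake* if the value of $\Gamma$ for the selected project exceeds that of another project by at least $n^{-2}$. The next lemma shows that a policy cannot avoid a state of $\mathcal F$ without risking mistakes.

**Lemma 3.7.** *Let $s\in\mathcal F$. Under any policy, with probability at least $p^{3M}$ the first $m(s)$ selections contain a mistake or lead to $s$.*

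*Proof.* Let $[\gamma,\gamma+\eta)$ be the cell of $s$. Since $\eta\le10^{-4}w$, we have $0.98w\le\gamma\le2w$.

Consider the states $\langle k,6W\rangle$ with $k$ even and $2n\le k\le12n$. By (5), $\Gamma$ exceeds $2.9w$ at the first of them and is at most $w/2$ at the last. By Lemma 3.5, consecutive values differ by at most $4w/n\le\eta$. One of these states, say $v$, therefore satisfies

$$\gamma-3\eta\le\Gamma(v)\le\gamma-\eta.$$

Put $o=\langle n,0\rangle$. By Lemma 3.6(a), with probability at least $p^{3M}$ the outcome sequences follow admissible paths along the routes

$$\langle2,0\rangle\to o\to v\to z_1\quad\text{for project }1,$$
$$\langle2,0\rangle\to o\to z_j\quad\text{for each project }j\ge2.$$

Assume that this happens. Up to $o$ we have $\Gamma\le\sigma\le0$.

For project 1, Lemma 3.6(b) gives $\Gamma\le\Gamma(v)$ between $o$ and $v$. A state $z'$ between $v$ and $z_1$ has $v-z'=\langle r,\xi\rangle$ with $r\le0\le\xi$. Hence $\xi-\sigma(v)r\ge\|v-z'\|/2$, and Lemma 3.5 gives $\Gamma(z')\le\Gamma(v)$. Thus $\Gamma\le\gamma-\eta$ on the whole route of project 1.

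For $j\ge2$, the chord from $o$ to $z_j$ has slope at least $\frac32\sigma(z_j)>w$. If $z'\ne z_j$ lies on this part of the route and $z_j-z'=\langle r,\xi\rangle$, then

$$\xi\ge1,\qquad\xi-\sigma(z_j)r\ge\xi/3,\qquad\|z_j-z'\|\le2\xi.$$

Lemma 3.5 gives $\Gamma(z_j)-\Gamma(z')\ge(\frac19-2\delta)/n\ge5\eta$. So project $j$ has $\Gamma\le\gamma-4\eta$ before it reaches $z_j$, and $\Gamma\ge\gamma$ at $z_j$.

Now $\eta\ge n^{-2}$. While all projects are on their routes, it is therefore a mistake to select a project $j\ge2$ at $z_j$. It is also a mistake to select project 1 at $v$ before all other projects have arrived. Without mistakes, no project leaves its route before the system reaches $s$, which then happens after exactly $m(s)$ selections. □

Fix a controller and a starting epoch. Let $P(s,q)$ be the probability of a mistake in the next $10^5Mn$ selections when the system is in state $s$ and the memory is in state $q$. We show that one memory state cannot serve two members of $\mathcal F$.

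**Lemma 3.8.** *For distinct $s,s'\in\mathcal F$ and every $q$, we have $P(s,q)+P(s',q)\ge p^M$.*

*Proof.* Write $d_l=z_l'-z_l=\langle r_l,\xi_l\rangle$, so that $|r_l|<n$ and $|\xi_l|<W$. For each project $l$ we will choose a target $v_l$ with

$$20n\le k(v_l)\le7\cdot10^4n,\qquad3w\le\sigma(v_l)\le8w.$$

Any such target satisfies

$$|\sigma(v_l+d_l)-\sigma(v_l)|=\frac{|\xi_l-\sigma(v_l)r_l|}{k(v_l)+r_l}\le\frac{9W}{19n}<\frac w2.\tag{8}$$

The states $z_l$ and $z_l'$ have $0\le\sigma<2w$. Hence both parts of Lemma 3.6 apply from $z_l$ to $v_l$ and from $z_l'$ to $v_l+d_l$.

*A project for which the difference matters.* Let $j$ maximize $\|d_j\|$, and put $\Delta=\|d_j\|\ge2w$. Let $D$ be the larger of $|\xi_j-4wr_j|$ and $|\xi_j-6wr_j|$. Then $w|r_j|\le D$ and $|\xi_j|\le5D$, so $D\ge\Delta/6$. Take $v_j=\langle20n,80W\rangle$ if the first expression attains $D$, and $v_j=\langle20n,120W\rangle$ otherwise. By Lemma 3.5,

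$$|\Gamma(v_j+d_j)-\Gamma(v_j)|\ge\frac\Delta{126n}-\frac{\delta\Delta}n\ge\frac\Delta{130n}.$$

By (5) and (8), both values lie in $[3.4w,6.5w]$. Let $\gamma$ be their midpoint.

*A project to compare with.* Take any $i\ne j$. We observe this project so often that $d_i$ hardly affects its index. Consider the states $v=\langle k,21\cdot10^4W\rangle$ with $k$ even and $3\cdot10^4n\le k\le7\cdot10^4n$. Along them, $\Gamma$ passes from above $6.9w$ to at most $3w$. For $d=\langle2,0\rangle$ and for $d=d_i$ we have $\|d\|\le\Delta$, so Lemma 3.5 gives

$$|\Gamma(v+d)-\Gamma(v)|\le\frac{7\Delta}{2\cdot10^4n}+\frac{\delta\Delta}n\le\frac\Delta{1000n}.$$

We can therefore choose $v_i$ so that $\Gamma(v_i)$ and $\Gamma(v_i+d_i)$ are both within $\Delta/(500n)$ of $\gamma$.

*The remaining projects.* For $l\ne i,j$, take $v_l=\langle20n,160W\rangle$. Then $\Gamma(v_l)$ and $\Gamma(v_l+d_l)$ exceed $7.4w$.

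Now compare the two vectors of targets $(v_l)$ and $(v_l+d_l)$. In one of them project $j$ has the smallest $\Gamma$, and in the other project $i$ does. In both, the margin over every other project is at least

$$\min\Big\{\frac\Delta{260n}-\frac\Delta{500n},\ 0.9w\Big\}\ge\frac w{300n}\ge n^{-2}.$$

Let $\mathcal E$ be the event that the next outcomes of each project $l$ form an admissible path with displacement $v_l-z_l$. These outcomes lead from $z_l$ to $v_l$, and from $z_l'$ to $v_l+d_l$. By Lemma 3.6(a), $\mathcal E$ has probability at least $p^M$ from both $s$ and $s'$. Given $\mathcal E$, the paths are independent and uniformly distributed in both cases.

On $\mathcal E$, let $J$ be the first project that the controller selects after that project has completed its path. This selection is among the next $10^5Mn$. The controller starts from $q$ in both cases, so $J$ has the same conditional distribution from $s$ and from $s'$.

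At this selection, project $J$ is at its target. By Lemma 3.6(b), every other project has a value of $\Gamma$ at most that of its own target. Hence $J\ne j$ is a mistake from one of the two starting states, and $J=j$ is a mistake from the other. The two conditional probabilities of a mistake sum to at least one, which proves the lemma. □

The last two lemmas yield the main theorem.

**Theorem 3.9.** *There are absolute constants $c,C>0$ such that for all $M\ge2$, all $\lambda\in(0,1)$ and all integers $N\ge CMT\log(2T)$,*

$$K(\lambda^N)\ge\frac1T\Big(\frac{cN}M\Big)^{M+2},\qquad K_{\rm cl}(\lambda^N)\ge\frac1T\Big(\frac{cN}M\Big)^{M+1}.$$

*Proof.* Suppose that a controller has fewer than $|\mathcal F|$ memory states. By Lemma 3.8, each $q$ satisfies $P(s,q)<p^M/2$ for at most one $s\in\mathcal F$. Hence some $s\in\mathcal F$ has $P(s,q)\ge p^M/2$ for all $q$.

The system state and the memory state together form a Markov chain. By Lemma 3.7, a mistake thus occurs in the first $2\cdot10^5Mn$ epochs with probability at least $p^{4M}/2$. A mistake has a gap of at least $1/(2n^2)$. By Lemma 3.1, the loss is at least

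$$\frac{p^{4M}}{4Tn^2}\,\lambda^{2\cdot10^5Mn}.$$

The first factor is $e^{-O(M\ell)}$, and $e^{-\ell}\ge\lambda^{T\ell}\ge\lambda^n$. The loss therefore exceeds $\lambda^{C_2Mn}$ for an absolute constant $C_2$.

Choose $\ell=\lfloor N/(C_2MH^2)\rfloor$. If $C$ is large enough, then $\ell\ge\max\{2,\ell_0,\log T\}$ and $N/2\le C_2Mn\le N$. Thus $K(\lambda^N)\ge|\mathcal F|$, and (7) gives the first bound.

For a clocked controller, note that $m(s)$ takes at most $Mn$ values on $\mathcal F$. It is therefore constant on a subfamily of size at least

$$\frac{|\mathcal F|}{Mn}\ge\frac1T\Big(\frac n{2000}\Big)^{M+1}.$$

All states of this subfamily occur at the same epoch, so the same argument applies to it. □

Since $K(\varepsilon)$ and $K_{\rm cl}(\varepsilon)$ are monotone in $\varepsilon$, Theorems 3.4 and 3.9 give the following.

**Corollary 3.10.** *For each $\lambda\in(0,1)$ there are constants $c_\lambda,C_\lambda>0$ such that, whenever $M\ge2$ and $\log(1/\varepsilon)\ge C_\lambda M$,*

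$$\Big(\frac{c_\lambda\log(1/\varepsilon)}M\Big)^{M+2}\le K(\varepsilon)\le\Big(\frac{C_\lambda\log(1/\varepsilon)}M\Big)^{M+2}.$$

*The same bounds hold for $K_{\rm cl}(\varepsilon)$ with exponent $M+1$.*

For fixed $M$ and $\lambda$, the least loss with $K$ memory states is therefore $\exp(-\Theta(K^{1/(M+2)}))$ as $K\to\infty$. Randomization saves at most a constant factor in the number of states. If instead $\lambda$ is fixed and $M$ is a sufficiently small multiple of $\log(1/\varepsilon)$, the lower bound is a positive power of $1/\varepsilon$. Hence no polylogarithmic bound holds uniformly in the number of projects.

As $\lambda\to1$, the two theorems differ by a factor of order $\sqrt T$. We have not determined the exact power of $T$.

## 4 Numerical results

We illustrate the reduction of the state space for $\lambda=0.9$ and an absolute loss of at most $10^{-3}$. The table first gives the least $N$ for which (1) guarantees this accuracy, and the size $\binom{N+2}2^M$ of the frozen state space.

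Since $10\cdot0.9^{88}<10^{-3}$, it also suffices to make the first 88 selections optimally. There are $\binom{87+2M}{2M}$ states with at most 87 observations. By Lemma 3.3, the policy $\pi^*$ can visit at most $M(M-1)\binom{89+M}{M+2}$ of them.

| $M$ | $N$ | Frozen state space | At most 87 observations | Bound from Lemma 3.3 |
|---|---|---|---|---|
| 3 | 83 | $4.5\cdot10^{10}$ | $7.6\cdot10^{8}$ | $3.0\cdot10^{8}$ |
| 5 | 85 | $7.3\cdot10^{17}$ | $1.3\cdot10^{13}$ | $2.0\cdot10^{11}$ |
| 10 | 87 | $8.5\cdot10^{35}$ | $2.4\cdot10^{21}$ | $8.3\cdot10^{16}$ |

The constants in Theorem 3.9 have not been optimized, and that theorem gives no useful number at this accuracy. It shows that, as the required loss goes to zero, no controller can improve on the order of growth of the last column.

## References

[1] R. Bellman. "A problem in the sequential design of experiments". *Sankhya*, 16:221–229, 1956.

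[2] T. Berg, O. Ordentlich and O. Shayevitz. "Statistical inference with limited memory: a survey". arXiv:2312.15225.

[3] S. Bhulai and G. Koole. "On the value of learning for Bernoulli bandits with unknown parameters". *IEEE Transactions on Automatic Control*, 45:2135–2140, 2000.

[4] T. Börgers and A.J. Morales. "Complexity constraints in two-armed bandit problems: an example". Working paper, 2004.

[5] T.M. Cover. "A note on the two-armed bandit problem with finite memory". *Information and Control*, 12:371–377, 1968.

[6] T.M. Cover and M.E. Hellman. "The two-armed-bandit problem with time-invariant finite memory". *IEEE Transactions on Information Theory*, 16:185–195, 1970.

[7] J.C. Gittins. *Multi-armed Bandit Allocation Indices*. John Wiley & Sons, 1989.

[8] J. Gittins and Y. Wang. "The learning component of dynamic allocation indices". *The Annals of Statistics*, 20:1625–1636, 1992.

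[9] E. Kutay, A. Eryilmaz and N. Shroff. "Finite-memory control of POMDPs: fundamental limits and efficient design". arXiv:2611.03414.

[10] D. Liau, E. Price, Z. Song and G. Yang. "Stochastic multi-armed bandits in constant space". arXiv:1712.09007.

[11] X. Liu and J.Y. Halpern. "Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits". arXiv:2006.16950.

[12] A. Nerode. "Linear automaton transformations". *Proceedings of the American Mathematical Society*, 9:541–544, 1958.

[13] F. Spitzer. "A combinatorial lemma and its application to probability theory". *Transactions of the American Mathematical Society*, 82:323–339, 1956.

[14] R. Weber. "On the Gittins index for multiarmed bandits". *The Annals of Applied Probability*, 2:1024–1033, 1992.

[15] Y.-C. Yao. "Some results on the Gittins index for a normal reward process". arXiv:math/0702831.
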